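\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, mathtools, graphicx}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\seq}{\subseteq}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\prob}[2]{\underset{#1}{\mathrm{Prob}}\left[#2\right]}
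\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\evc}{eVCdim}

\title[The Fundamental Theorem up to Renaming]{Renaming the Domain Restores the Fundamental Theorem of Statistical Learning for Computable Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A hypothesis class of finite Vapnik--Chervonenkis (VC-)dimension need not be computably probably approximately correct (CPAC) learnable. Its effective VC-dimension can exceed its VC-dimension by any amount, even if the class is recursively enumerably representable (RER). These statements concern a fixed encoding of the domain. We ask how much of the gap remains when the points may be renamed by a permutation, and show that the answer is asymptotically a factor of two. Every class of VC-dimension $d$ on $\N$ has a permuted copy of effective VC-dimension at most $2d+O(\sqrt{d\log d})$. In particular, a class is PAC learnable if and only if it has a CPAC learnable copy. One permutation serves any countable family of classes, such as all RER classes, and one computable learner learns a copy of every nonuniformly PAC learnable class. Conversely, for $1\leq k\leq \ell\leq 2k-1$ we construct an RER class of VC-dimension $k$ all of whose copies have effective VC-dimension exactly $\ell$. It follows that the factor two is optimal and that renaming does not restore proper learnability.
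\end{abstract}
\maketitle

\section{Introduction}
The \textit{Fundamental Theorem of Statistical Learning} \cite{blumer} says that a class of binary hypotheses is \textit{probably approximately correct} (PAC) learnable exactly when its \textit{VC-dimension} is finite. The learner it provides is an arbitrary function. Agarwal et al.~\cite{agar} asked what happens when the learner has to be an algorithm, which leads to \textit{computable} PAC (CPAC) learning over the domain $\N$. Sterkenburg \cite{sterk} showed that finite VC-dimension is then insufficient, even for improper learners. Delle Rose et al.~\cite{rose} proved that agnostic CPAC learnability is characterized by finiteness of the \textit{effective} VC-dimension. Kattermann and Krapp \cite[Theorem 27]{kk} then determined how the two dimensions can be related. For all $1\leq k\leq\ell\leq\infty$ they built a class $\cH^{k,\ell}$ of VC-dimension $k$ and effective VC-dimension $\ell$ that is \textit{recursively enumerably representable} (RER), meaning that an algorithm lists its members.

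The VC-dimension depends only on a class as a set system. The effective VC-dimension also depends on which number is used to name which point. For the classes $\cH^{k,\ell}$, the names account for the entire gap: after a suitable permutation of $\N$, both dimensions equal $k$ (Example~\ref{ex hkl}). This suggests the following question.
\begin{quote}
\textit{Is every PAC learnable class CPAC learnable under some naming of its points? How much of the gap between the two dimensions can persist under all namings?}
\end{quote}
Separating an object from its presentations is routine in computable structure theory \cite{ash}, but to our knowledge this question has not been raised for CPAC learning. There is reason to expect a negative answer to its first part. Already in VC-dimension one there are uncountably many non-isomorphic classes, while there are only countably many algorithms.

We show that the answer is nevertheless positive, and that the largest gap that can persist is asymptotically a factor of two. Let $\mu(d)$ be the supremum, over all classes of VC-dimension $d$, of the least effective VC-dimension of a permuted copy. Our main results give
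\begin{equation}\label{eq main}
2d-1\ \leq\ \mu(d)\ \leq\ 2d+(2+o(1))\sqrt{d\ln d},
\end{equation}
and the lower bound is attained by RER classes.

The closest earlier work in spirit is that of Akbari and Harrison-Trainor \cite{hta}, who also regard the known counterexamples as artifacts of coding. They consider degree-invariant families of classes indexed by oracles. Under mild assumptions they show that PAC learnability of such a family implies CPAC learnability relative to all sufficiently strong oracles. Another positive result is \cite[Theorem 29]{kk}, by which the two dimensions agree if there is a total computable empirical risk minimizer. Our upper bound makes no effectivity or invariance assumption on the class, and our learners use no oracle. The permutation itself is in general uncomputable, as it has to be, and the learner has no access to it. On the negative side, the separations in \cite{sterk, rose, kk} are proved for one naming of the domain, whereas ours holds for all of them.

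\subsection{Organization and contributions.}
Section~\ref{sec prelims} fixes notation and collects the known results that we use. In Section~\ref{sec rename} we prove the upper bound in \eqref{eq main} (Theorem~\ref{thm upper}). The main tool is Lemma~\ref{lem list}, which is not specific to learning: after a suitable renaming, the color of an $n$-tuple under any given finite coloring can be computably narrowed down to $n+1$ candidates. We deduce a Fundamental Theorem up to renaming, with the classical sample complexity, and obtain a single permutation that works for all RER classes.

Section~\ref{sec nu} treats nonuniform learning. Here too the classical characterization holds up to renaming, and one computable learner suffices for all classes (Theorem~\ref{thm nu}).

Section~\ref{sec lower} presents the lower bound (Theorem~\ref{thm lower}), a version of \cite[Theorem 27]{kk} that is invariant under renaming, and its consequence for proper learning. Table~\ref{table results} gives an overview. Section~\ref{sec sum} states two open questions, and the appendices contain the full proof of the lower bound.

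\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|c||c||c||c|}
\hline
Property of some copy of $\cH$ & & Property of $\cH$ & Result\\ \hline\hline
agnostic (S)CPAC & $\Leftrightarrow$ & $\vc<\infty$ & \ref{cor ft}\\ \hline
nonuniform CPAC & $\Leftrightarrow$ & nonuniform PAC & \ref{thm nu}\\ \hline
$\evc\leq (2+o(1))d$ & $\Leftarrow$ & $\vc=d$ & \ref{thm upper}\\ \hline
$\evc\leq 2d-2$ & $\nLeftarrow$ & $\vc=d$ and RER & \ref{thm lower}\\ \hline
proper agnostic CPAC & $\nLeftarrow$ & $\vc=2$ and RER & \ref{cor proper}\\ \hline
\end{tabular}
}
\medskip
\caption{What a renaming of the domain can and cannot achieve.}\label{table results}
\end{table}

\section{Preliminaries}\label{sec prelims}
\noindent Our terminology follows \cite{kk}. We write $\N=\{0,1,\dots\}$, $\N_+=\N\setminus\{0\}$, $[n]=\{1,\dots,n\}$ and $\Y=\{0,1\}$. An \textit{$n$-set} is a subset of $\N$ with $n$ elements, and a \textit{labeling} of a set $X$ is a map $X\to\Y$. A \textit{hypothesis} is a labeling $h$ of $\N$, with support $\supp(h)=h^{-1}(1)$, and a \textit{class} is a nonempty set of hypotheses. A class $\cH$ \textit{realizes} a labeling of $X$ if that labeling equals $h\res_X$ for some $h\in\cH$. It \textit{shatters} $X$ if it realizes all labelings of $X$, and $\vc(\cH)$ is the supremum of the sizes of the finite shattered sets. The same definition applies to subsets of $\Y^n$.

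A \textit{sample} is a nonempty finite sequence $S$ in $\N\times\Y$. For a distribution $\D$ on $\N\times\Y$ let $L_\D(h)=\D(\{(x,y)\colon h(x)\neq y\})$, and let $L_S(h)$ be the fraction of entries $(x,y)$ of $S$ with $h(x)\neq y$. A \textit{learner} maps samples to hypotheses. All learners in this paper are total. A learner is \textit{computable} if an algorithm turns each sample into a program for the output hypothesis.

\begin{definition}
A learner $\A$ \textbf{agnostically PAC learns} $\cH$ if there is a function $m_\cH\colon\N_+^2\to\N_+$ such that for all $a,b\in\N_+$, all $m\geq m_\cH(a,b)$ and all $\D$,
\[\prob{S\sim\D^m}{L_\D(\A(S))\leq \inf_{h\in\cH}L_\D(h)+1/a}\geq 1-1/b.\]
It \textbf{nonuniformly PAC learns} $\cH$ if it agnostically PAC learns $\{h\}$ for each $h\in\cH$, so that the sample size may depend on $h$. We speak of \textbf{CPAC} learning if $\A$ is computable, of \textbf{SCPAC} learning if $m_\cH$ is computable as well, and of \textbf{proper} learning if all outputs of $\A$ lie in $\cH$.
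\end{definition}

\begin{fact}[Classical characterizations, \cite{blumer, benedek}, see \protect{\cite[Theorems 6.7 and 7.2]{sbd}}]\label{fact classical}
A class is agnostically PAC learnable if and only if it has finite VC-dimension. It is nonuniformly PAC learnable if and only if it is a countable union of classes of finite VC-dimension.
\end{fact}

\begin{fact}[Sauer's Lemma, see \protect{\cite[Lemma 6.10]{sbd}}]\label{fact sauer}
A subset of $\Y^n$ of VC-dimension at most $d$ has at most $\binom{n}{\leq d}\coloneqq\sum_{j=0}^d\binom nj$ elements.
\end{fact}

\begin{definition}[\cite{sterk, rose}]
A \textbf{$k$-witness} for $\cH$ is a function $w$ that assigns to each $(k+1)$-set $X$ a labeling $w(X)$ of $X$ not realized by $\cH$. The \textbf{effective VC-dimension} $\evc(\cH)$ is the least $k$ for which $\cH$ has a computable $k$-witness, and $\infty$ if there is none.
\end{definition}

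Clearly $\vc(\cH)\leq\evc(\cH)$, and a computable $k$-witness yields a computable $k'$-witness for every $k'\geq k$.

\begin{fact}[Fundamental Theorem for agnostic CPAC, \protect{\cite[Theorem 3]{rose}}]\label{fact rose}
A class $\cH$ is agnostically CPAC learnable if and only if $\evc(\cH)<\infty$, and this holds if and only if $\cH$ is contained in a properly agnostically SCPAC learnable class.
\end{fact}

We also need the learner behind this result, which depends only on the witness. Let $w$ assign some labeling to every $(k+1)$-set. Let $\G_w$ consist of the zero hypothesis and all finitely supported $g\neq0$ such that $g\res_X\neq w(X)$ for all $(k+1)$-sets $X$ with $\max X<\max\supp(g)$. On a sample $S$ with largest point $M$, the learner $\A_w$ returns the lexicographically first minimizer of $L_S$ among the $g\in\G_w$ with $\supp(g)\seq\{0,\dots,M\}$. A program for $\A_w$ can be computed from $k$ and a program for $w$.

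\begin{fact}[\protect{\cite[Section 4]{rose}} with \protect{\cite[Theorem 6.8]{sbd}}]\label{fact learner}
If $w$ is a $k$-witness for $\cH$, then $\vc(\cH\cup\G_w)\leq k+1$ and $\A_w$ is an empirical risk minimizer for $\cH\cup\G_w$. Hence $\A_w$ agnostically PAC learns $\cH$ with sample size $O(a^2(k+1+\ln b))$, where the implied constant is absolute.
\end{fact}

\begin{definition}[\cite{agar}]
A class is \textbf{recursively enumerably representable} (RER) if it is the set of hypotheses computed by the programs in some recursively enumerable set.
\end{definition}

Two further standard tools are used. \textit{Ramsey's Theorem} states that if the $n$-element subsets of an infinite set are colored with finitely many colors, then all $n$-element subsets of some infinite subset have the same color. \textit{Hoeffding's Inequality} states that the mean of $m$ independent $\{0,1\}$-valued random variables exceeds its expectation by at least $\delta\geq0$ with probability at most $e^{-2m\delta^2}$, and likewise for falling below it.

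\section{Renaming the Domain}\label{sec rename}
\noindent In this section we show that every class of finite VC-dimension becomes CPAC learnable when its points are suitably named.

\begin{definition}
For a class $\cH$ and a permutation $\sigma$ of $\N$, the class $\cH^\sigma\coloneqq\{h\circ\sigma\colon h\in\cH\}$ is called a \textbf{copy} of $\cH$. We call $x$ the \textbf{name} of the point $\sigma(x)$.
\end{definition}

All copies of a class have the same VC-dimension. If $\sigma$ is computable, then $\cH$ and $\cH^\sigma$ also have the same effective VC-dimension. For general $\sigma$ they need not.

\begin{example}\label{ex hkl}
For $k<\ell$, the class $\cH^{k,\ell}$ of \cite{kk} consists of all sums $g+h$, where $g$ is any hypothesis supported in $[k-1]$, and $h$ is either zero or a member of a sequence of hypotheses with pairwise disjoint finite supports outside $[k-1]$. These supports have the finite sizes $s$ with $1\leq s\leq\ell-k+2$, each size occurs infinitely often, and infinitely many points lie in no support. So we can rename the points outside $[k-1]$ in such a way that the supports form a computable increasing sequence of intervals. For this copy it is decidable whether a labeling of a finite set is realized, and hence its effective VC-dimension is $k$.
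\end{example}

Points that lie in no support make renaming easy in general, because they can absorb all names that we do not wish to use.

\begin{proposition}\label{prop spare}
Let $\vc(\cH)=d<\infty$ and suppose that all members of $\cH$ vanish on a common infinite set. Then some copy of $\cH$ has effective VC-dimension at most $d+1$.
\end{proposition}
\begin{proof}
Let $Z$ be an infinite and coinfinite set on which all members vanish, and list the other points as $u_1,u_2,\dots$. Computably identify $\N$ with the set of all nonempty $K\seq\Y^m$ of VC-dimension at most $d$, where $m\in\N_+$ is called the \textit{length} of $K$. Write $K'\preceq K$ if $K'$ is the projection of $K$ to an initial segment of its coordinates. Give $u_m$ the name $\{(h(u_1),\dots,h(u_m))\colon h\in\cH\}$. Infinitely many names remain, and we assign them bijectively to $Z$.

Let $d+2$ distinct names be given. If they do not form a $\preceq$-chain, then one of them names a point of $Z$, so the constant labeling $1$ is not realized. Otherwise, let $K$ be the largest of them and let $m_0,\dots,m_d$ be the lengths of the others. Label $K$ by $1$, and label the others by a pattern that no element of $K$ has in the coordinates $m_0,\dots,m_d$. If $K$ names a point of $Z$, then its label is not realized. If it does not, then the other names are those of $u_{m_0},\dots,u_{m_d}$, and their labeling is not realized.
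\end{proof}

Without such points, every name has to be given to a point that matters, and a learner cannot tell which names carry true information about the class. We deal with this by giving all uninformative names to points of an indiscernible sequence, whose behavior depends only on their order. The remaining uncertainty then amounts to a short list of possibilities.

\begin{lemma}[List lemma]\label{lem list}
There is a total computable function $\Phi$, mapping triples $(c,i,x)$ with $c,i\in\N$ and $x$ a finite tuple in $\N$ to natural numbers, with the following property. Let $\chi_i\colon\N^{n_i}\to\N$, $i\in\N$, be arbitrary functions, each with finite image and with $n_i\geq1$. Then there are a permutation $\sigma$ of $\N$ and numbers $c_0,c_1,\dots$ such that for all $i\in\N$ and $x\in\N^{n_i}$,
\[\chi_i(\sigma(x_1),\dots,\sigma(x_{n_i}))\in\big\{\Phi(c,i,x)\colon c\in\{c_i,x_1,\dots,x_{n_i}\}\big\}.\]
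\end{lemma}

The proof combines two classical devices. One is the use of numbers that code the construction preceding them, as in the theory of retraceable sets \cite{dekker}. The other is the extraction of indiscernibles by Ramsey's Theorem \cite{em}. Computing a value up to a short list of candidates is familiar from the theory of bounded queries \cite{beigel}.

\begin{proof}
\textbf{I.~The function $\Phi$:} A \textit{description} is a tuple $(p,t_0,\dots,t_s)$ with $p,s\in\N$, in which each $t_i$ is a finite table $\{0,\dots,p+n\}^{n}\to\N$ of some arity $n\geq1$ depending on $i$. Fix a computable map from $\N$ onto the set of descriptions that takes every value infinitely often. We say that a number \textit{codes} its image.

Given $(c,i,x)$ with $x\in\N^n$, let $(p,t_0,\dots,t_s)$ be coded by $c$. Output $0$ unless $c\geq p$, $i\leq s$ and $t_i$ has arity $n$. If these conditions hold, let $v_1<\dots<v_q$ be the distinct entries of $x$ that are at least $p$ and different from $c$. For $j\in[n]$ put
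\begin{equation}\label{eq z}
z_j\coloneqq\begin{cases}x_j,&\text{if }x_j<p,\\ p,&\text{if }x_j=c,\\ p+l,&\text{if }x_j=v_l,\end{cases}
\end{equation}
and output $\Phi(c,i,x)\coloneqq t_i(z_1,\dots,z_n)$.\medskip

\noindent\textbf{II.~The permutation:} We define $\sigma$ in stages $s=0,1,\dots$. At the start of stage $s$, the map $\sigma$ is defined and injective on $\{x\colon x<p_s\}$, and an infinite set $R_{s-1}$ is given. Initially $p_0=0$ and $R_{-1}=\N$.

Let $u_s$ be the least point that has no name yet. For a strictly increasing tuple $r=(r_1,\dots,r_n)$, define $\tau_r$ on $\{0,\dots,p_s+n\}$ by
\[\tau_r(j)\coloneqq\sigma(j)\ \ (j<p_s),\qquad \tau_r(p_s)\coloneqq u_s,\qquad \tau_r(p_s+l)\coloneqq r_l\ \ (l\in[n]).\]
For each $i\leq s$, color every strictly increasing $n_i$-tuple $r$ by the table
\[\{0,\dots,p_s+n_i\}^{n_i}\to\N,\qquad z\mapsto\chi_i(\tau_r(z_1),\dots,\tau_r(z_{n_i})).\]
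Only finitely many tables occur, since $\chi_i$ has finite image. By $s+1$ applications of Ramsey's Theorem there is an infinite $R_s\seq R_{s-1}$ such that, for each $i\leq s$, all strictly increasing $n_i$-tuples from $R_s$ have the same table $t_i^s$. After removing finitely many elements, we may assume that $\min R_s$ exceeds $u_s$ and all points named so far.

Choose $c_s\geq p_s$ coding $(p_s,t_0^s,\dots,t_s^s)$. Put $\sigma(c_s)\coloneqq u_s$, let $\sigma$ map $p_s,\dots,c_s-1$ increasingly onto the first $c_s-p_s$ elements of $R_s$, and put $p_{s+1}\coloneqq c_s+1$. This ends stage $s$. There is no circularity here, because the description does not depend on how many elements of $R_s$ are used.

The resulting map $\sigma\colon\N\to\N$ is injective, and it is surjective by the choice of the points $u_s$. Call the numbers $c_s$ \textit{markers} and all other numbers \textit{fillers}. Since the sets $R_s$ are nested and $\min R_s$ exceeds all points named before stage $s$, we have:
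\begin{itemize}
\item[($*$)] The map $\sigma$ is strictly increasing on the set of fillers, and $\sigma(x)\in R_s$ for every filler $x\geq p_s$.
\end{itemize}\smallskip

\noindent\textbf{III.~Verification:} Fix $i$ and $x\in\N^{n_i}$. Let $s$ be the largest number with $c_s\in\{c_i,x_1,\dots,x_{n_i}\}$, so that $s\geq i$, and consider the computation of $\Phi(c_s,i,x)$. Markers before $c_s$ are smaller than $p_s$, and markers after $c_s$ do not occur in $x$. Hence $v_1,\dots,v_q$ are fillers. By ($*$), the tuple $(\sigma(v_1),\dots,\sigma(v_q))$ is strictly increasing and lies in $R_s$. Append larger elements of $R_s$ to obtain a strictly increasing $n_i$-tuple $r$. The map $\tau_r$ of stage $s$ satisfies $\tau_r(z_j)=\sigma(x_j)$ in each of the three cases of \eqref{eq z}. Therefore
\[\Phi(c_s,i,x)=t_i^s(z_1,\dots,z_{n_i})=\chi_i(\sigma(x_1),\dots,\sigma(x_{n_i})).\qedhere\]
\end{proof}

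A witness need not know which candidate is correct, as long as it can avoid all of them. For $d\in\N$ define
\[\lambda(d)\coloneqq\min\Big\{n\in\N_+\colon (n+1)\tbinom{n}{\leq d}<2^n\Big\}-1.\]
This is finite because $\binom n{\leq d}$ is a polynomial in $n$.

\begin{theorem}\label{thm upper}
Let $\cH_0,\cH_1,\dots$ be arbitrary classes of finite VC-dimension. Then there is a permutation $\sigma$ of $\N$ such that
\[\evc(\cH_i^\sigma)\leq\lambda(\vc(\cH_i))\qquad\text{for all }i\in\N.\]
Moreover, $\lambda(d)\leq 2d+(2+o(1))\sqrt{d\ln d}$ as $d\to\infty$.
\end{theorem}
\begin{proof}
We first define a family of candidate witnesses that does not depend on the classes. Encode subsets of $\Y^n$ by natural numbers in some standard way. Given $c,i,d\in\N$, put $n\coloneqq\lambda(d)+1$. For an $n$-set $X$ with increasing enumeration $x$, compute the at most $n+1$ numbers $\Phi(c',i,x)$ with $c'\in\{c\}\cup X$. Keep those that encode a subset of $\Y^n$ with at most $\binom n{\leq d}$ elements. The union of these subsets has fewer than $2^n$ elements. Let $w_{c,i,d}(X)$ be the lexicographically first element of $\Y^n$ outside the union, viewed as a labeling of $X$. The functions $w_{c,i,d}$ are total and computable, uniformly in $(c,i,d)$.

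Now put $d_i\coloneqq\vc(\cH_i)$ and $n_i\coloneqq\lambda(d_i)+1$, and let $\chi_i(x_1,\dots,x_{n_i})$ encode the set
\[\{(h(x_1),\dots,h(x_{n_i}))\colon h\in\cH_i\}\seq\Y^{n_i}.\]
Take $\sigma$ and $c_0,c_1,\dots$ from Lemma~\ref{lem list}. If $x$ is the increasing enumeration of an $n_i$-set $X$, then $\chi_i(\sigma(x_1),\dots,\sigma(x_{n_i}))$ encodes the set of labelings of $X$ realized by $\cH_i^\sigma$. By Lemma~\ref{lem list}, this number is among those computed for $w_{c_i,i,d_i}(X)$, and by Fact~\ref{fact sauer} it is kept. Hence $w_{c_i,i,d_i}$ is a computable $\lambda(d_i)$-witness for $\cH_i^\sigma$.

For the estimate, let $n=2d+t$ with $t\geq1$. Hoeffding's Inequality gives $\binom n{\leq d}\leq 2^ne^{-t^2/(2n)}$. Thus $\lambda(d)<n$ whenever $t^2>2n\ln(n+1)$. For fixed $\varepsilon>0$ and $t=\lceil(2+\varepsilon)\sqrt{d\ln d}\,\rceil$ we have $2n\ln(n+1)=(4+o(1))\,d\ln d$, so this condition holds for all large $d$.
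\end{proof}

\begin{corollary}[Fundamental Theorem up to renaming]\label{cor ft}\

\noindent The following conditions on a class $\cH$ are equivalent:
\begin{enumerate}
\item $\cH$ is agnostically PAC learnable.
\item Some copy of $\cH$ is agnostically CPAC learnable.
\item Some copy of $\cH$ is agnostically SCPAC learnable.
\item Some copy of $\cH$ is contained in a properly agnostically SCPAC learnable class.
\item $\vc(\cH)<\infty$.
\end{enumerate}
If they hold, then a computable learner agnostically PAC learns some copy of $\cH$ with sample size $O(a^2(\vc(\cH)+1+\ln b))$, where the implied constant is absolute.
\end{corollary}
\begin{proof}
Theorem~\ref{thm upper} and Fact~\ref{fact rose} give (5)$\Rightarrow$(4), and (4)$\Rightarrow$(3)$\Rightarrow$(2) is immediate. Since copies have the same VC-dimension, Fact~\ref{fact classical} gives (2)$\Rightarrow$(5)$\Leftrightarrow$(1). The sample size follows from Fact~\ref{fact learner} and $\lambda(d)=O(d+1)$.
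\end{proof}

Thus the classical sample bound, which is not guaranteed for computable learners under a fixed naming \cite[Remark 28]{kk}, holds for every class under a suitable naming. Since there are only countably many RER classes, Theorem~\ref{thm upper} also applies to all of them at once.

\begin{corollary}\label{cor rer}
There is a permutation $\sigma$ of $\N$ such that, for every RER class $\cH$, the copy $\cH^\sigma$ is agnostically SCPAC learnable if and only if $\vc(\cH)<\infty$.
\end{corollary}

This is consistent with the existence of $\cH^{1,\infty}$, because renaming does not preserve the RER property.

\section{Nonuniform Learning}\label{sec nu}
\noindent The second characterization in Fact~\ref{fact classical} also fails for computable learners. Every RER class is nonuniformly CPAC learnable \cite[Theorem 23]{kk}, but the countable class of all computable hypotheses is not \cite[Theorem 18]{agar}. Because Theorem~\ref{thm upper} treats countably many classes simultaneously, renaming removes this failure too. Moreover, the learner can be chosen before the class.

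\begin{theorem}\label{thm nu}
There is a computable learner $\A^*$ such that for every class $\cH$ the following hold:
\begin{enumerate}
\item $\cH$ is agnostically PAC learnable if and only if $\A^*$ agnostically PAC learns some copy of $\cH$.
\item $\cH$ is nonuniformly PAC learnable if and only if $\A^*$ nonuniformly PAC learns some copy of $\cH$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $w_1,w_2,\dots$ be a computable listing of the functions $w_{c,i,d}$ from the proof of Theorem~\ref{thm upper}. All of them are total, so the learners $\A_{w_j}$ are total and uniformly computable. We combine them by the usual hold-out method. Given a sample of length $m\geq2$, let $S_1$ consist of its first $\lceil m/2\rceil$ entries and $S_2$ of the rest. The learner $\A^*$ computes $g_j\coloneqq\A_{w_j}(S_1)$ for all $j\in[m]$ and returns the first of these hypotheses that minimizes $L_{S_2}$. For $m=1$ it returns the zero hypothesis.

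We claim that $\A^*$ agnostically PAC learns every class $\G$ for which some $w_j$ is a witness. Fix $a,b\in\N_+$. By Fact~\ref{fact learner}, for all sufficiently large $m\geq j$ we have
\[L_\D(g_j)\leq\inf_{g\in\G}L_\D(g)+1/(3a)\]
with probability at least $1-1/(2b)$. Conditionally on $S_1$, Hoeffding's Inequality shows that $|L_{S_2}(g_l)-L_\D(g_l)|\leq1/(3a)$ for all $l\in[m]$, except with probability at most $2m\exp(-2\lfloor m/2\rfloor/(9a^2))$. For large $m$ this is at most $1/(2b)$. Neither threshold on $m$ depends on $\D$. If both events occur, then the output of $\A^*$ has loss at most $L_\D(g_j)+2/(3a)\leq\inf_{g\in\G}L_\D(g)+1/a$. This proves the claim.

Let $\cH$ be nonuniformly PAC learnable, and write $\cH=\bigcup_{i\in\N}\cH_i$ with $\vc(\cH_i)<\infty$ by Fact~\ref{fact classical}. The proof of Theorem~\ref{thm upper} provides a permutation $\sigma$ such that every $\cH_i^\sigma$ has some $w_j$ as a witness. By the claim, $\A^*$ agnostically PAC learns each $\cH_i^\sigma$, and so it nonuniformly PAC learns their union $\cH^\sigma$. If $\cH$ is agnostically PAC learnable, take $\cH_i=\cH$ for all $i$. The converse implications follow from Fact~\ref{fact classical}, whose conditions are invariant under renaming.
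\end{proof}

\begin{corollary}
Every countable class, and in particular the class of all computable hypotheses, has a nonuniformly CPAC learnable copy.
\end{corollary}

\section{The Factor Two}\label{sec lower}
\noindent We now turn to the part of the gap that no renaming removes. A difference of one is easy to obtain, even under the assumption of Proposition~\ref{prop spare}.

\begin{example}
Up to isomorphism there are uncountably many countably infinite linear orders with a greatest element. Choose one, $L$, that is not isomorphic to a computable order, and place it on an infinite and coinfinite subset of $\N$. The indicator functions of the initial segments of $L$ form a class of VC-dimension $1$. Let $w$ be a $1$-witness for some copy, and let $t$ name the greatest element. A number $x\neq t$ names a point of $L$ if and only if $w(\{x,t\})$ labels $x$ by $0$. For two names of points of $L$, the witness gives the label $0$ exactly to the name of the smaller point. Thus $w$ computes an order isomorphic to $L$, and every copy has effective VC-dimension at least $2$.
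\end{example}

The next theorem gives a gap that matches Theorem~\ref{thm upper} to first order, and it does so with RER classes.

\begin{theorem}\label{thm lower}
For all integers $1\leq k\leq\ell\leq 2k-1$ there is an RER class $\G^{k,\ell}$, whose members have supports of size at most $\ell$, such that $\vc(\G^{k,\ell})=k$ and every copy of $\G^{k,\ell}$ has effective VC-dimension exactly $\ell$.
\end{theorem}

The proof is given in Appendix~\ref{app lower}. Here we describe the idea. The diagonalizations in \cite{rose, kk} run a potential witness on a reserved tuple and add its answer to the class. This is not available to us, since we do not know which names the reserved points have. Instead, we reserve a large block of points and equip it with a sparse hypergraph that any witness must reveal through its answers. This lets us find a set $X$ of names of which at least half belong to the block, although we learn neither which half nor which name belongs to which point. A second hypergraph on the block has so many edges that one choice of hypotheses on them refutes all these possibilities simultaneously. Both hypergraphs are supplied by the following lemma, a variant of the construction of hypergraphs of large girth and chromatic number by Erd\H{o}s and Hajnal \cite{eh}. Its proof is in Appendix~\ref{app sparse}.

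\begin{lemma}\label{lem sparse}
Let $\ell,g\geq2$ be integers. For all sufficiently large $N$ there are disjoint families $\cP$ and $\cQ$ of $\ell$-element subsets of $[N]$ with the following properties:
\begin{enumerate}
\item Distinct members of $\cP\cup\cQ$ share at most one point.
\item Every $Y\seq[N]$ with $|Y|\leq g$ has a subset of size at least $|Y|/\ell$ that meets each member of $\cP\cup\cQ$ in at most one point.
\item Every $Y\seq[N]$ with $|Y|\geq N/(4\ell)$ contains more than $N\log_2(N+1)$ members of each of $\cP$ and $\cQ$.
\end{enumerate}
\end{lemma}

Theorems~\ref{thm upper} and~\ref{thm lower} together prove \eqref{eq main}.

\begin{corollary}\label{cor two}
We have $\mu(d)=(2+o(1))d$, and the same holds if the supremum defining $\mu(d)$ is restricted to RER classes.
\end{corollary}

Theorem~\ref{thm lower} also shows that proper learnability of a copy cannot be added to the conditions in Corollary~\ref{cor ft}, already in VC-dimension $2$.

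\begin{corollary}\label{cor proper}
If $k<\ell\leq2k-1$, then no copy of $\G^{k,\ell}$ is properly agnostically CPAC learnable.
\end{corollary}
\begin{proof}
We argue as in \cite[Lemma 19 and Theorem 29]{kk}, but with one fixed sample size. Suppose that a computable learner $\A$ properly agnostically PAC learns a copy $\cH$, and let $m\coloneqq m_\cH(k+2,2)$. Let $y$ be a labeling of a $(k+1)$-set $X$. Consider the finitely many samples $S$ of length $m$ whose entries have the form $(x,y(x))$ with $x\in X$. If $\A(S)\res_X=y$ for one of them, then $\cH$ realizes $y$, because $\A$ is proper. Conversely, suppose that $\cH$ realizes $y$, and let $\D$ be uniform on the graph of $y$. Then one of these samples satisfies $L_\D(\A(S))\leq1/(k+2)$, which forces $\A(S)\res_X=y$. So it is decidable whether $y$ is realized. As $\vc(\cH)=k$, this yields a computable $k$-witness, contradicting $\evc(\cH)=\ell$.
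\end{proof}

\begin{remark}[Unused names]
The factor two arises because every name has to be used. If we enlarge the domain of $\G^{k,2k-1}$ by infinitely many points on which all hypotheses vanish, then by Proposition~\ref{prop spare} the least effective VC-dimension of a copy is at most $k+1$, instead of $2k-1$.
\end{remark}

\begin{remark}[A combinatorial formulation]
Both bounds have versions that do not mention computability. Let $d\geq2$. For $c\in\N$, consider the set of all hypotheses $h$ with $h\res_X\neq w_{c,0,d}(X)$ for all $(\lambda(d)+1)$-sets $X$. The nonempty ones among these sets form a countable family of classes of VC-dimension at most $\lambda(d)$, and every class of VC-dimension $d$ has a copy inside one of them. No countable family of classes of VC-dimension at most $2d-2$ has this property. To see this, choose a $(2d-2)$-witness $w_e$ for the $e$-th class of the family, and carry out the construction of Appendix~\ref{app lower} with these functions, $k=d$ and $\ell=2d-1$. That construction uses computability of the $w_e$ only to make the resulting class RER.
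\end{remark}

\section{Summary and Open Questions}\label{sec sum}
\noindent For improper learners, no set system is intrinsically a counterexample to the computable Fundamental Theorem. Up to a renaming of the domain, agnostic PAC and CPAC learnability coincide, and so do their nonuniform versions. Some of the difference between the two frameworks does persist under all renamings: the effective VC-dimension can remain almost twice the VC-dimension, and proper learning can remain impossible. In terms of the pairs $(k,\ell)$ from \cite{kk}, all pairs with $k\leq\ell\leq2k-1$ are realized independently of the naming, and no pair with $\ell>\lambda(k)$ is.

We have not determined the second-order term in \eqref{eq main}. The proof of Theorem~\ref{thm upper} uses only the sizes of the $n+1$ candidate sets and ignores how they overlap.

\begin{question}
Is $\mu(d)\leq 2d+O(1)$? Does this hold at least for RER classes?
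\end{question}

Our permutations come from iterated applications of Ramsey's Theorem, and we have made no attempt to keep them simple.

\begin{question}
Which Turing degrees compute a permutation as in Corollary~\ref{cor rer}?
\end{question}

\appendix

\section{Proof of Lemma \ref{lem sparse}}\label{app sparse}
\noindent We use the probabilistic deletion method. Asymptotic statements refer to $N\to\infty$ with $\ell$ and $g$ fixed.

\begin{proof}
Put $M\coloneqq\lceil N^{1+1/(2g)}\rceil$, and choose $\ell$-element sets $E_1,\dots,E_{2M}\seq[N]$ independently and uniformly at random. A \textit{short cycle} consists of distinct indices $i_1,\dots,i_j$ and distinct points $v_1,\dots,v_j$, with $2\leq j\leq g$, such that $\{v_l,v_{l+1}\}\seq E_{i_l}$ for all $l\in[j]$, where $v_{j+1}=v_1$. A given pair of points lies in $E_i$ with probability at most $\ell^2/N^2$. So the expected number of short cycles is at most
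\[\sum_{j=2}^g(2M)^jN^j\Big(\frac{\ell^2}{N^2}\Big)^j=\sum_{j=2}^g\Big(\frac{2\ell^2M}{N}\Big)^j=O(\sqrt N).\]
By Markov's Inequality, there are fewer than $N$ short cycles with probability tending to $1$.

Let $Y\seq[N]$ with $|Y|\geq N/(4\ell)$. If $N\geq8\ell^2$, then $E_i\seq Y$ holds with probability at least $((|Y|-\ell)/N)^\ell\geq\rho$, where $\rho\coloneqq(8\ell)^{-\ell}$. By Hoeffding's Inequality, the probability that $E_i\seq Y$ for fewer than $\rho M/2$ indices $i\leq M$ is at most $e^{-\rho^2M/2}$. The same holds for the indices $i>M$. Since $2\cdot2^Ne^{-\rho^2M/2}\to0$, for large $N$ we can fix an outcome with fewer than $N$ short cycles in which neither of these events occurs for any such $Y$.

Delete one index from every short cycle. Let $\cP$ and $\cQ$ consist of the remaining sets $E_i$ with $i\leq M$ and $i>M$, respectively. No short cycle with $j=2$ remains, so sets with different indices share at most one point. In particular they are distinct, $\cP$ and $\cQ$ are disjoint, and (1) holds. Property (3) holds because $\rho M/2-N>N\log_2(N+1)$ for large $N$.

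For (2), let $|Y|\leq g$, and consider the bipartite incidence graph between $Y$ and those members of $\cP\cup\cQ$ that meet $Y$. A cycle in this graph would give a short cycle, so the graph is a forest. Root each component at a point of $Y$. Then every set in the graph has one parent and at most $\ell-1$ children. Proceeding from the roots, color $Y$ with $\ell$ colors so that the parent and the children of each set receive pairwise different colors. A largest color class is as required.
\end{proof}

\section{Proof of Theorem \ref{thm lower}}\label{app lower}
\noindent In this appendix we identify hypotheses with their supports.

\begin{proof}
If $k=\ell$, take the class of all sets with at most $k$ elements. It is RER, it is its only copy, and both of its dimensions equal $k$. From now on let $k<\ell\leq2k-1$, so that $k\geq2$. Call a labeling of an $\ell$-set \textit{light} if it has at most $k$ ones and \textit{heavy} otherwise. We refer to this as its \textit{type}.\medskip

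\noindent\textbf{I.~Blocks and edges:} We partition $\N$ into consecutive finite intervals $B_0,B_1,\dots$ of sizes $N_0,N_1,\dots$. Given the blocks before $B_e$, put $g_e\coloneqq2+\sum_{j<e}N_j$. By exhaustive search, find a number $N_e\geq4g_e$ and families as in Lemma~\ref{lem sparse} for $g=g_e$ and $N=N_e$. Translate them to families $\cP_e$ and $\cQ_e$ of subsets of $B_e$. All these objects are computable from $e$.

The members of $\bigcup_e(\cP_e\cup\cQ_e)$ are called \textit{edges}. Distinct edges share at most one point. A finite set is \textit{scattered} if it meets every edge in at most one point. This property is decidable and passes to subsets. A set is scattered if and only if its intersection with every block is.\medskip

\noindent\textbf{II.~Declaring types:} We now declare some edges to be light or heavy, each at most once. All edges in $\bigcup_e\cP_e$ are declared heavy.

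Let $(w_e)_{e\in\N}$ be an effective listing of the partial computable functions that map $\ell$-sets to labelings of these sets. For each $e$, search for an injection $f\colon B_e\to\N$ such that $w_e$ is defined on all $\ell$-element subsets of $f(B_e)$, and $w_e(f(E))$ is light for every $E\in\cP_e$. These conditions are semidecidable, so the search succeeds whenever such an injection exists. If it does not succeed, then the edges in $\cQ_e$ remain undeclared. Otherwise, let $f_e$ be the injection found and put $X_e\coloneqq f_e(B_e)$. We then declare a type for every edge in $\cQ_e$ in such a way that the following holds:
\begin{itemize}
\item[($\dagger$)] For every $Y\seq B_e$ with $|Y|\geq N_e/2$ and every injection $\varphi\colon Y\to X_e$, there is an edge $E\in\cQ_e$ with $E\seq Y$ whose declared type is the type of $w_e(\varphi(E))$.
\end{itemize}
To see that this is possible, choose the types independently and uniformly at random. By Lemma~\ref{lem sparse}(3), the requirement fails for a given pair $(Y,\varphi)$ with probability less than $2^{-N_e\log_2(N_e+1)}=(N_e+1)^{-N_e}$. Each such pair is a partial function from $B_e$ to $X_e$, so there are at most $(N_e+1)^{N_e}$ pairs. Hence some choice satisfies ($\dagger$), and a finite search finds one.\medskip

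\noindent\textbf{III.~The class:} Let $\G\coloneqq\G^{k,\ell}$ consist of
\begin{itemize}
\item[(a)] all scattered sets with at most $k$ elements,
\item[(b)] all sets with at most $k$ elements that lie in an edge declared light,
\item[(c)] all sets with more than $k$ elements that lie in an edge declared heavy.
\end{itemize}
By running the searches of step II in parallel, we can list these finite sets. So $\G$ is RER, and its members have at most $\ell$ elements. By construction, $\G$ realizes all light labelings of every scattered $\ell$-set. On every declared edge, it realizes all labelings of the declared type.\medskip

\noindent\textbf{IV.~The VC-dimension is $k$:} Any $k$ points from different blocks form a scattered set, which is shattered by (a). Suppose that a $(k+1)$-set $T$ is shattered. The constant labeling $1$ of $T$ can only be realized by a set from (c), so $T$ lies in an edge $E$ that is declared heavy. Choose $h\in\G$ with $|h\cap T|=2$. Since $h$ contains two points of $E$, it is not scattered and does not lie in any other edge. As $E$ is not declared light, $h$ is a subset of $E$ with more than $k$ elements. But $h$ omits $k-1$ points of $T$, so $|h|\leq\ell-(k-1)\leq k$, a contradiction.\medskip

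\noindent\textbf{V.~Every copy has effective VC-dimension $\ell$:} Fix a permutation $\sigma$. The members of $\G^\sigma$ have at most $\ell$ elements, so the constant labeling $1$ gives a computable $\ell$-witness. Suppose that $\G^\sigma$ has a computable $(\ell-1)$-witness. It equals $w_e$ for some $e$. Let $\pi\coloneqq\sigma^{-1}$ be the map that sends each point to its name. The labelings of $\pi(E)$ realized by $\G^\sigma$ correspond to the labelings of $E$ realized by $\G$, and this correspondence preserves types. So step III gives:
\begin{itemize}
\item[(i)] If $E$ is a scattered $\ell$-set, then $w_e(\pi(E))$ is heavy.
\item[(ii)] If $E$ is a declared edge, then the type of $w_e(\pi(E))$ differs from the declared type of $E$.
\end{itemize}
By (ii) and totality of $w_e$, the injection $\pi\res_{B_e}$ meets the conditions of the search in step II. Thus $f_e$ and $X_e$ are defined, although $f_e$ need not agree with $\pi$. Let $Z\coloneqq\sigma(X_e)$ be the set of points with names in $X_e$, so that $|Z|=N_e$. We claim that
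\begin{equation}\label{eq locate}
|Z\cap B_e|\geq N_e/2.
\end{equation}
The blocks before $B_e$ contain at most $g_e\leq N_e/4$ points in total. So if \eqref{eq locate} fails, then at least $N_e/4$ points of $Z$ lie in blocks after $B_e$. For $j>e$ we have $|Z\cap B_j|\leq N_e\leq g_j$. Applying Lemma~\ref{lem sparse}(2) in each of these blocks, we obtain a scattered set $Z'\seq Z$ with $|Z'|\geq N_e/(4\ell)$. The set $f_e^{-1}(\pi(Z'))\seq B_e$ has the same size, so by Lemma~\ref{lem sparse}(3) it contains an edge $E\in\cP_e$. Then $f_e(E)=\pi(E')$ for some $\ell$-set $E'\seq Z'$. The labeling $w_e(f_e(E))$ is light by the choice of $f_e$. It is also heavy by (i), because $E'$ is scattered. This contradiction proves \eqref{eq locate}.

Finally, apply ($\dagger$) to $Y\coloneqq Z\cap B_e$ and the injection $\pi\res_Y\colon Y\to X_e$. We obtain an edge $E\in\cQ_e$ whose declared type is the type of $w_e(\pi(E))$, contradicting (ii). Hence $\evc(\G^\sigma)=\ell$.
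\end{proof}

\end{document}
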